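# Polynomial-Time Boosting from Realizable to Agnostic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting shows that weak and strong learning are computationally equivalent when labels are noiseless. In the agnostic setting, the known algorithms that reach the optimal error from an arbitrary non-trivial weak learner take exponential time. We show that this cost disappears if the weak learner can be run on *bags*: tuples of instances, labeled by whether at least $t$ of them are positive. From such a weak learner, even one that works only on realizable data, we build an agnostic learner whose running time is polynomial in all parameters. Up to logarithmic factors, its sample bound is that of the exponential-time methods. The assumption is also necessary: a class is efficiently agnostically learnable if and only if its bags are efficiently PAC learnable. It follows that efficient PAC learning and efficient agnostic learning are equivalent for circuits, formulas, branching programs and finite automata. We also show that a polynomial-time PAC learner for DNF would give a polynomial-time approximation scheme for agnostically learning conjunctions.

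**Keywords:** Boosting, agnostic learning, computational complexity, sample complexity.

## 1 Introduction

Boosting (Schapire, 1990) shows that two very different demands on a learning algorithm are equally hard to meet in polynomial time. Fix an input space $\mathcal X$ and a class $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$. For a distribution $\mathcal D$ over $\mathcal X\times\{\pm1\}$, write

$$\operatorname{err}_{\mathcal D}(h)=\mathbb P[h(x)\ne y],\qquad \operatorname{cor}_{\mathcal D}(h)=\mathbb E[y\,h(x)],\qquad \operatorname{err}^*=\inf_{f\in\mathcal F}\operatorname{err}_{\mathcal D}(f).$$

Call $\mathcal D$ *realizable* if some $f\in\mathcal F$ has zero error. On every realizable distribution, a *PAC learner* must reach any prescribed error $\varepsilon$ with probability $1-\delta$. A *weak learner* need only reach error $1/2-\theta$, for some advantage $\theta>0$. An *agnostic learner* (Kearns et al., 1994) must reach error $\operatorname{err}^*+\varepsilon$ on every distribution.

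Boosting identifies the first two notions, but the third appears to be computationally stronger. Parities, for example, are PAC learnable by Gaussian elimination, while an efficient agnostic learner for them would solve learning parity with noise.

Agnostic boosting therefore assumes more of the weak learner. In the definition of Ghai and Singh (2024), a $(\gamma_0,\varepsilon_0,\delta_0,m_0)$ *agnostic weak learner* receives $m_0$ examples from an arbitrary $\mathcal D$. With probability $1-\delta_0$ it returns a hypothesis $h$ from a base class $\mathcal H$ with

$$\operatorname{cor}_{\mathcal D}(h)\ge\gamma_0\sup_{f\in\mathcal F}\operatorname{cor}_{\mathcal D}(f)-\varepsilon_0 .$$

The known efficient boosters need $\varepsilon_0$ to shrink with $\varepsilon$. In contrast, da Cunha et al. (2025) showed that any $\gamma_0>\varepsilon_0$ suffices statistically. They use $\tilde O(d/(\theta^2\varepsilon^2))$ examples, where $\theta=(\gamma_0-\varepsilon_0)/2$ and $d=\operatorname{VC}(\mathcal H)$. Da Cunha, Høgsgaard and Paudice (2026) lowered the running time on $n$ examples to $n^{O(m_0\min\{d^*,\ln n\}/\theta^2)}$, where $d^*$ is the dual VC dimension of $\mathcal H$. They asked whether it can be made polynomial in all parameters.

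Their analysis uses the weak learning guarantee only on realizable distributions. Their algorithm is thus a reduction from agnostic learning to weak *realizable* learning, and a more basic question lies behind theirs: when does efficient learning without noise give efficient agnostic learning? We answer this with an exact characterization.

**Definition 1 (Bags).** For $f\in\mathcal F$ and integers $1\le t\le k$, let $g_{f,t}(x_1,\dots,x_k)=+1$ if at least $t$ of $f(x_1),\dots,f(x_k)$ equal $+1$, and $-1$ otherwise. The *bag class* $\mathcal F^{[k]}\subseteq\{\pm1\}^{\mathcal X^k}$ consists of all such $g_{f,t}$.

In asymptotic statements, $\mathcal F$ is indexed by a parameter $s\ge2$ that bounds the number of input bits and the size of the concepts. An *efficient* learner outputs an arbitrary circuit, in time polynomial in $s$, $1/\varepsilon$, $1/\delta$ and, for bag classes, $k$.

**Theorem 2.** *For every $\mathcal F$, the following are equivalent.*

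1. *$\mathcal F$ is efficiently agnostically learnable.*
2. *The classes $\mathcal F^{[k]}$ are efficiently PAC learnable.*
3. *The classes $\mathcal F^{[k]}$ are efficiently weakly learnable on realizable distributions, with advantage $1/\operatorname{poly}(s,k)$ and success probability $1/2$.*

Many standard classes contain their own bag classes, up to a polynomial increase in size. For them, noise adds no computational difficulty.

**Corollary 3.**

*(a) Each of the following classes is efficiently agnostically learnable if and only if it is efficiently PAC learnable: Boolean circuits, Boolean formulas, branching programs, and deterministic finite automata on inputs of a given length. The same holds for constant-depth threshold circuits, with both statements quantified over all depths.*

*(b) Let $\mathcal F$ be conjunctions, parities or halfspaces, including the constant functions. Then $\mathcal F$ is efficiently agnostically learnable if and only if majority votes of members of $\mathcal F$ are efficiently PAC learnable.*

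These problems are believed to be hard (see, e.g., Kearns and Valiant, 1994). The corollary says, unconditionally, that their agnostic and realizable versions stand or fall together. To our knowledge, the implication from PAC to agnostic learning was not known in any of these cases.

Theorem 2 comes from a quantitative boosting theorem. We state it for a notion that covers both realizable and agnostic weak learners.

**Definition 4 (Weak learner).** A randomized algorithm $\mathcal W$ that maps every sequence of $m_0$ examples into a base class $\mathcal H$ is a *$(\theta,\tau,\beta,m_0)$ weak learner* for a class $\mathcal G$ if the following holds. Whenever some $g\in\mathcal G$ has $\operatorname{err}_{\mathcal P}(g)\le\tau$, the output $h$ of $\mathcal W$ on a sample from $\mathcal P^{m_0}$ satisfies $\operatorname{cor}_{\mathcal P}(h)\ge\theta$ with probability at least $\beta$.

A realizable weak learner with advantage $\theta$ meets this definition with $\tau=\min\{\theta/2,1/(2m_0)\}$. An agnostic weak learner meets it with $\theta=(\gamma_0-\varepsilon_0)/2$ and $\tau=\theta/(2\gamma_0)$. Both facts are proved in Lemma 13.

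**Theorem 5.** *There is a universal constant $C$ for which the following holds. Let $\theta,\tau,\beta\in(0,1]$ and $\varepsilon,\delta\in(0,1/2]$. Let $\mathcal W$ be a $(\theta,\tau,\beta,m_0)$ weak learner for $\mathcal F^{[k]}$ whose base class has VC dimension $d\le\infty$, and put*

$$N=\min\left\{\frac{d+1}{\theta^2},\ \frac{m_0}{\theta}+\frac{\ln(2/\beta)}{\theta^2}\right\}.$$

*In each case below, an algorithm with oracle access to $\mathcal W$ returns $v\colon\mathcal X\to\{\pm1\}$ such that $\operatorname{err}_{\mathcal D}(v)\le\operatorname{err}^*+\varepsilon$ with probability at least $1-\delta$.*

*(a) If $k\ge C\ln(2/\tau)/\varepsilon^2$, it works for every $\mathcal D$, with sample size*

$$O\!\left(\frac{N\ln(2/\tau)+\ln(1/\delta)}{\varepsilon^2}\right).$$

*(b) If $L\in[0,1/2]$ is given and $k\ge C\ln(2/\tau)(1+L/\varepsilon)^2\ln^2(1/\varepsilon)$, it works for every $\mathcal D$ with $\operatorname{err}^*\le L$, with sample size*

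$$O\!\left(\frac{L+\varepsilon}{\varepsilon^2}\Big(N\ln\frac2\tau+\ln\frac1{\varepsilon\delta}\Big)\ln^4\frac1\varepsilon\right).$$

*Training, and evaluating $v$ at a point, take time polynomial in $k$, $m_0$, $1/\theta$, $1/\beta$, $1/\varepsilon$ and $\ln(1/\delta)$. A call to $\mathcal W$ or an evaluation of one of its hypotheses counts as one step.*

Part (b) gives $\tilde O\big((L+\varepsilon)d/(\theta^2\varepsilon^2)\big)$ examples. This is the bound of da Cunha et al. (2025, 2026), including its improvement for small $\operatorname{err}^*$, now in fully polynomial time. If $\mathcal W$ is an agnostic weak learner with $\theta=\Omega(\gamma_0)$, then $\tau$ is constant and part (a) has no extra logarithm.

The dependence on $d$, $L$ and $\varepsilon$ is optimal up to logarithmic factors. Indeed, empirical risk minimization over $\mathcal F^{[k]}$ is a weak learner with constant $\theta,\tau,\beta$ and $d=O(\operatorname{VC}(\mathcal F)\ln(2k))$, so the classical lower bounds for $\mathcal F$ apply (Devroye et al., 1996, Chapter 14). We do not claim optimality in $\theta$.

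The main price of efficiency is that $\mathcal W$ must handle bags, and its parameters may grow with $k$. By Theorem 2, every efficiently agnostically learnable class has such a weak learner. In addition, our classifier calls $\mathcal W$ when it predicts, and part (b) takes $L$ as input.

Since the bags are small, Theorem 5 also applies to classes that do not contain their bag classes.

**Corollary 6.** *If DNF formulas are efficiently PAC learnable, then conjunctions are agnostically learnable in time $s^{O(\ln(1/\varepsilon)/\varepsilon^2)}\operatorname{polylog}(1/\delta)$. For every $\Delta\ge2$, the same implication holds from AND/OR circuits of depth $\Delta+1$ to those of depth $\Delta$.*

Kearns et al. (1994) proved that efficient agnostic learning of conjunctions implies efficient PAC learning of DNF. Corollary 6 is a converse for every fixed $\varepsilon$. No polynomial-time agnostic learner for conjunctions is known even in that regime (see Diakonikolas et al., 2025).

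Our last result is in the standard model of agnostic boosting, with no mention of bags.

**Corollary 7.** *Let $\mathcal F$ be conjunctions, parities, decision trees or DNF formulas, and fix $c>0$. Suppose $\mathcal F$ has a $\operatorname{poly}(s)$-time agnostic weak learner with $\gamma_0\ge1/\operatorname{poly}(s)$, $\varepsilon_0\le(1-c)\gamma_0$ and $\delta_0\le1/2$. Then $\mathcal F$ is agnostically learnable in time $s^{O(1/\varepsilon^2)}\operatorname{polylog}(1/\delta)$.*

The exponent is a constant for fixed $\varepsilon$, whereas that of da Cunha et al. (2026) grows linearly with $m_0$.

## 2 Related works

The efficient agnostic boosters of Kalai and Kanade (2009), Feldman (2010) and Ghai and Singh (2024, 2025) start from a weak learner that already detects correlations of order $\varepsilon$. The boosters of da Cunha et al. (2025, 2026) avoid this requirement, as does the realizable-to-agnostic reduction of Hopkins et al. (2022). They do so by enumerating labelings or subsamples, which takes exponential time.

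The easy direction of Theorem 2, from (1) to (3), follows a known argument. Kearns et al. (1994) used it for DNF, Feldman (2010) for majority votes, and Sabato and Tishby (2012) for multiple-instance learning, from which we take the word "bag". Our contribution is the opposite direction. Boneh and Lipton (1993) and Prairie and Tan (2026) also run a weak learner on tuples of instances. They use closure under XOR to save calls or to preserve the distribution, and remain in the realizable setting.

Our proof passes through refutation, the task of telling structured labels from random ones. Daniely and Shalev-Shwartz (2016) and Daniely (2016) turned learners into refutation algorithms for random constraint satisfaction problems. Their reductions group constraints into blocks to amplify a gap, a device we also use. Conversely, Vadhan (2017) and Kothari and Livni (2018) turned refutation into learning, and Li et al. (2026, Appendix C) give an agnostic version of Vadhan's equivalence. Reductions of this kind, combined with our Lemma 9, would suffice for Theorem 2. They are too costly for Theorem 5: Kothari and Livni, who start from a weaker, distributional notion of refutation on $n$ examples, need $O(n^3/\varepsilon^2)$ examples to learn.

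Our conversion draws on several existing techniques. Averaging over random future labels goes back to Cover (1965); see also Cesa-Bianchi and Shamir (2011). Choosing forecasts so that a test cannot gain is defensive forecasting (Vovk et al., 2005). Residual labels, with an extra test against the predictor itself, appear in Feldman (2010). The passage from leave-one-out to high-probability bounds follows Aden-Ali et al. (2023) and Dughmi et al. (2025). Splitting the input space into regions to exploit a small $\operatorname{err}^*$ is in the spirit of Hanneke et al. (2024).

## 3 Notation and Preliminaries

We assume that $\mathcal X$ is countable. We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$, and we set $\operatorname{sgn}(0)=0$. For a sequence $S$ of examples, $\operatorname{cor}_S$ refers to the uniform distribution over its entries. Arithmetic operations and draws from explicit finite distributions have unit cost. Implementing them with bits costs a polynomial factor and changes probabilities negligibly.

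We use two standard facts, besides the Chernoff bounds.

- **Hoeffding's inequality** (Hoeffding, 1963). Let $\Lambda_1,\dots,\Lambda_\ell\in[-1,1]$ be adapted to a filtration. The average of $\Lambda_j-\mathbb E[\Lambda_j\mid\text{past}]$ is at least $\alpha$ with probability at most $e^{-\ell\alpha^2/2}$, and the same holds for its negation. These bounds also hold for the deviation of the mean of $\ell$ values in $[-1,1]$ drawn without replacement.
- **The VC bound** (Boucheron et al., 2005, Section 3). Let $\operatorname{VC}(\mathcal H)=d$. For any points $z_1,\dots,z_B$ and independent uniform signs $b_j$, with probability at least $7/8$ we have $\sup_{h\in\mathcal H}\frac1B\sum_jb_jh(z_j)=O(\sqrt{(d+1)/B})$. Also, empirical risk minimization over $\mathcal H$ on $O((d+\ln(2/\delta))/\alpha^2)$ examples has excess error at most $\alpha$ with probability $1-\delta$.

**Definition 8 (Refuter).** Let $\alpha\in(0,1]$ and $n\ge1/\alpha^2$. An *$(n,\alpha)$-refuter* for $\mathcal F$ is a randomized algorithm $\mathcal R\colon(\mathcal X\times\{\pm1\})^n\to\{0,1\}$ with two properties.

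- **(R1)** If $\operatorname{cor}_S(f)\ge\alpha$ for some $f\in\mathcal F$, then $\mathbb P[\mathcal R(S)=1]\ge3/4$.
- **(R2)** For all $x_1,\dots,x_n$, if the labels $\sigma_i$ are independent and uniform, then $\mathbb P[\mathcal R((x_i,\sigma_i)_{i\in[n]})=1]\le1/4$.

## 4 Algorithm and Overview of Analysis

The algorithm has three layers. We describe them here and give the formal analysis in Appendix A.

**Removing the noise.** Suppose that $f$ has correlation $\alpha$ with a balanced sample. Then its averages over the positive and the negative examples differ by $\Omega(\alpha)$. Collect examples with a common label into a bag, and give the bag that label. Counting the instances on which $f$ is positive recovers the label of the bag, except with probability $e^{-\Omega(k\alpha^2)}$. So a sample with noise rate close to $1/2$ becomes an almost realizable sample of bags, on which $\mathcal W$ must find an advantage. If instead the original labels are random, then so are the labels of the bags, and $\mathcal W$ finds none.

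> **Algorithm 1: Bag test.** Let $k_0=\lceil8\ln(8/\tau)/\alpha^2\rceil$, let $B=\lceil C_1N\rceil$ for a large universal constant $C_1$, and let $n=4Bk_0$. The input is $((x_i,y_i))_{i\in[n]}$.
>
> 1. If $|\sum_iy_i|>\alpha n/2$, return $1$.
> 2. Draw independent uniform signs $b_1,\dots,b_B$.
> 3. For $j=1,\dots,B$, draw $k_0$ indices one at a time, uniformly among the unused indices with label $b_j$. Let the bag $z_j$ list their instances, followed by $k-k_0$ copies of $x_1$.
> 4. Let $\mathcal P$ be uniform over $((z_j,b_j))_{j\in[B]}$. Run $\mathcal W$ on $M=\lceil3/\beta\rceil$ independent samples from $\mathcal P^{m_0}$.
> 5. Return $1$ if some returned $h$ has $\operatorname{cor}_{\mathcal P}(h)\ge\theta$, and $0$ otherwise.

**From a test to a predictor.** Let $\mathcal R$ be an $(n,\alpha)$-refuter, and suppose that $x_1,\dots,x_n$ are known in advance. For $r\in[-1,1]^n$, let $\Phi(r)$ be the probability that $\mathcal R$ returns $1$ on these instances with independent labels of means $r_1,\dots,r_n$. By (R2), $\Phi(0)$ is small. By (R1), $\Phi(r)$ is large whenever $r$ correlates with some $f\in\mathcal F$.

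We predict the labels one by one and record the residuals in $r$. A prediction of $+1$ forces a non-positive residual whatever the label is, and $-1$ forces a non-negative one. Since $\Phi$ is affine in each coordinate, we can keep it from increasing. The final residuals then have little correlation with $\mathcal F$.

We also keep the residuals from correlating negatively with a second sequence $q_i$. In *reference mode*, this sequence is given by a known classifier $h$. In *free mode*, it is our own prediction.

> **Algorithm 2: Forecaster.** Start with $r=0\in\mathbb R^n$ and $Q=0$. For $i=1,\dots,n$:
>
> 1. Run $\mathcal R$ $O(n^2\ln(2n))$ times to get an estimate $\hat a_i$ of $a_i=\frac12(\Phi(r+e_i)-\Phi(r-e_i))$, accurate to $1/(8n)$ with probability $1-n^{-2}$. Here $e_i$ is the $i$th unit vector.
> 2. Set $c_i=Q_+/(4n)$. In reference mode, set $q_i=h(x_i)$. In free mode, let $q_i$ be $\hat a_i/c_i$ clipped to $[-1,1]$, or $\operatorname{sgn}(\hat a_i)$ if $c_i=0$.
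> 3. Set $p_i=\operatorname{sgn}(\hat a_i-c_iq_i)$. Announce $o_i=p_i$ in reference mode and $o_i=q_i$ in free mode.
> 4. Receive a label $y_i$ and a weight $u_i\in[0,1]$. Set $r_i=u_i(y_i-p_i)/2$ and $Q\leftarrow Q-q_ir_i$.

To predict at a new point, we insert it at a random position among $n-1$ training examples and run Algorithm 2 up to that position. Averaging such predictions gives a procedure $\mathsf{Fit}$, specified in the proof of Lemma 11. Thresholding its output in free mode proves Theorem 5(a).

**Exploiting a small optimal error.** Let $\rho=L+\varepsilon$. On a part of the distribution of mass $\tilde O(\rho)$, a relative accuracy of about $\varepsilon/\rho$ is enough. We therefore look for a classifier $h$ and a region of mass $\tilde O(\rho)$ outside which $h$ is nearly as good as the best $f$. The following subroutine finds both. Its parameters $\eta\approx\varepsilon$ and $J\approx\ln(1/\varepsilon)$ are set in Appendix A.

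> **Algorithm 3: $\mathsf{Grow}(U,h)$,** for $U\subseteq\mathcal X$ and $h\colon\mathcal X\to\{\pm1\}$. Start with $w_0(x,y)=\eta\mathbf 1[x\in U]$. For $j=0,\dots,J-1$:
>
> 1. Call $x$ *active* if $x\in U$, $w_j(x,h(x))<1/4$ and $w_j(x,-h(x))<1$. Let $u_j(x,y)=w_j(x,y)\mathbf 1[x\text{ is active}]$.
> 2. Run $\mathsf{Fit}$ on fresh examples, with weights $u_j$ and reference $h$, to obtain $o_j\colon\mathcal X\to[-1,1]$.
> 3. Let $w_{j+1}(x,y)=w_j(x,y)+u_j(x,y)(1-y\,o_j(x))/2$.
>
> Return $V=\{x\in U: w_J(x,h(x))\ge1/4\}$.

At an active point the product of the two weights at least doubles, so logarithmically many rounds suffice. The weighted labels stay nearly uncorrelated with $f$, which is possible only if the total weight stays $O(\rho)$. One call gives a classifier $h$ with error $O(\rho)$. Each further call removes a set of mass $O(\rho)$. As long as $f$ beats $h$ on the remaining region, each call roughly halves the mass on which $f$ is right and $h$ is wrong.

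## 5 Conclusion

We showed that efficient agnostic learning of a class is equivalent to efficient weak learning of its bags without noise. The reduction retains the best known sample bounds for agnostic boosting, up to logarithmic factors. It gives the fully polynomial running time sought by da Cunha et al. (2026) whenever the weak learner handles bags. It does not do so for an arbitrary class given only a weak learner for that class.

Two questions remain open. Can the running time in Corollary 6 be made polynomial in $1/\varepsilon$? Does Corollary 3(a) hold when both learners are restricted to the uniform distribution?

## Appendix A. Formal proof of Theorem 5

We first state four lemmas, whose proofs are in Appendix C. The first is the only place where the weak learning guarantee is used.

**Lemma 9.** *Let $\mathcal W$ be as in Theorem 5 and let $\alpha\in(0,1]$. If $k\ge k_0$, then Algorithm 1 is an $(n,\alpha)$-refuter for $\mathcal F$ with $n=O(N\ln(2/\tau)/\alpha^2)$.*

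Fix $f\in\mathcal F$. We measure a forecast $o\in[-1,1]$ on a weighted example $(x,y,u)$ by the following *scores* $\xi(o;x,y,u)$:

$$\text{reference mode: }\ \tfrac12u(y-o)f(x)\ \text{ and }\ -\tfrac12u(y-o)h(x);\qquad\text{free mode: }\ \tfrac12u\,y\,(f(x)-o).$$

Each score lies in $[-1,1]$ and is affine in $o$. The algorithms never need to know $f$.

**Lemma 10.** *Run Algorithm 2 with an $(n,\alpha)$-refuter on any fixed sequence of $n$ weighted examples. Each score of the chosen mode satisfies $\mathbb E\sum_{i}\xi(o_i;x_i,y_i,u_i)\le7\alpha n$.*

The next lemma transfers this guarantee to a distribution.

**Lemma 11.** *There is a procedure $\mathsf{Fit}$ that takes an $(n,\alpha)$-refuter, a mode, a function $u\colon\mathcal X\times\{\pm1\}\to[0,1]$ and parameters $\rho,\delta'\in(0,1]$. With $\ell=\lceil2\ln(6/\delta')/\alpha^2\rceil$, it draws $O((n+\ell)/\rho)$ examples from $\mathcal D$ and returns $o\colon\mathcal X\to[-1,1]$. With probability at least $1-2\delta'$, each score of the mode satisfies*

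$$\mathbb E_{\mathcal D}\,\xi\big(o(x);x,y,u(x,y)\big)\le10\alpha\,(\rho+\mathbb E_{\mathcal D}u).$$

*Evaluating $o$ takes $\ell$ runs of Algorithm 2 on stored examples, weights and random seeds.*

For part (b) we use the parameters

$$\rho=L+\varepsilon,\qquad\eta=\frac{\varepsilon}{2500},\qquad J=\lceil2\log_2(1/\eta)\rceil,\qquad\alpha=\frac{\eta}{J\rho}.\tag{1}$$

Given $h$ and $U\subseteq\mathcal X$, define

$$\operatorname{gain}(U)=\mathbb P[x\in U,\ f(x)=y\ne h(x)],\qquad\operatorname{loss}(U)=\mathbb P[x\in U,\ h(x)=y\ne f(x)].$$

**Lemma 12.** *Use the parameters (1). Suppose that $\operatorname{err}_{\mathcal D}(f)\le\rho$ and that every call to $\mathsf{Fit}$ meets the bound of Lemma 11. Then $V=\mathsf{Grow}(U,h)$ satisfies*

$$\mathbb P[x\in V,\ y=h(x)]+\mathbb P[x\in U\setminus V,\ y\ne h(x)]\le20\rho,\tag{2}$$

$$\operatorname{gain}(U\setminus V)\le\tfrac12\operatorname{loss}(U)+61\eta.\tag{3}$$

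**Proof of Theorem 5.** For $o\colon\mathcal X\to[-1,1]$ and $\phi\in[-1,1]$, let $o^\phi(x)=+1$ if $o(x)\ge\phi$, and $-1$ otherwise. For uniform $\phi$ we have $\mathbb E_\phi\,o^\phi(x)=o(x)$. Hence some $\phi$ satisfies

$$\operatorname{err}_{\mathcal D}(o^\phi)\le\operatorname{err}_{\mathcal D}(f)+\tfrac12\mathbb E[y(f(x)-o(x))].\tag{4}$$

In both parts, the assumption on $k$ gives $k\ge k_0$ for the chosen $\alpha$, provided $C$ is large enough. So Lemma 9 supplies the refuter.

**Error analysis for part (a).** Let $\alpha=\varepsilon/22$ and fix $f\in\mathcal F$ with $\operatorname{err}_{\mathcal D}(f)\le\operatorname{err}^*+\alpha$. Run $\mathsf{Fit}$ in free mode with $u\equiv1$, $\rho=1$ and $\delta'=\delta/4$. By Lemma 11 and (4), with probability $1-\delta/2$ some $o^\phi$ has error at most $\operatorname{err}^*+21\alpha$.

The class $\{o^\phi\}$ has VC dimension at most one. Minimizing the empirical error over it on $O(\ln(1/\delta)/\alpha^2)$ fresh examples loses at most another $\alpha$, with probability $1-\delta/2$. The total sample size is $O(n+\ln(1/\delta)/\alpha^2)$, as claimed.

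**Error analysis for part (b).** Use the parameters (1) and $\delta'=\delta/(4(J+1)^2)$. Fix $f\in\mathcal F$ with $\operatorname{err}_{\mathcal D}(f)\le\operatorname{err}^*+\varepsilon/4\le\rho$. The algorithm has four steps.

1. Let $h$ equal $-1$ on $\mathsf{Grow}(\mathcal X,+1)$ and $+1$ elsewhere.
2. Let $U_0=\mathcal X$ and $U_{i+1}=U_i\setminus\mathsf{Grow}(U_i,h)$ for $0\le i<J$.
3. For $0\le i\le J$, run $\mathsf{Fit}$ in free mode with weights $\mathbf 1[x\notin U_i]$. Let $v_i$ equal its output outside $U_i$, and $h$ on $U_i$.
4. Round the values of each $v_i$ toward zero to multiples of $\eta$. Among the $O(J/\eta)$ classifiers obtained by thresholding the rounded functions, return one with the least error on a fresh sample.

There are $(J+1)^2$ calls to $\mathsf{Fit}$, each on fresh examples. So all of them meet the bound of Lemma 11 with probability $1-\delta/2$. Assume that they do.

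Applying (2) to step 1 gives $\operatorname{err}_{\mathcal D}(h)\le20\rho$. Applying it to step 2 gives $\mathbb P[x\notin U_i,\ y=h(x)]\le20i\rho$. Therefore

$$\mathbb P[x\notin U_i]\le20(J+1)\rho\qquad\text{for all }i\le J.\tag{5}$$

We claim that some $i\le J$ has $\operatorname{gain}(U_i)-\operatorname{loss}(U_i)\le123\eta$. If not, then $\operatorname{loss}(U_i)\le\operatorname{gain}(U_i)$ for all $i$, and (3) gives $\operatorname{gain}(U_{i+1})\le\frac12\operatorname{gain}(U_i)+61\eta$. Iterating yields $\operatorname{gain}(U_J)\le2^{-J}+122\eta\le123\eta$, a contradiction.

For this $i$, Lemma 11 and (5) give

$$\tfrac12\mathbb E[y(f(x)-v_i(x))]\le\operatorname{gain}(U_i)-\operatorname{loss}(U_i)+10\alpha(20J+21)\rho\le123\eta+410\eta.$$

Rounding adds at most $\eta$. By (4), the best candidate in step 4 has error $e\le\operatorname{err}_{\mathcal D}(f)+534\eta\le\operatorname{err}^*+\varepsilon/2\le\rho$.

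Take $O(\rho\varepsilon^{-2}\ln(J/(\eta\delta)))$ examples in step 4. By the Chernoff bounds and a union bound, with probability $1-\delta/2$ the best candidate has empirical error at most $e+\varepsilon/4$, while every candidate with error above $e+\varepsilon/2$ has empirical error above $e+\varepsilon/4$. The output then has error at most $\operatorname{err}^*+\varepsilon$.

The calls to $\mathsf{Fit}$ dominate the sample size. Together they use

$$O\!\left(J^2\cdot\frac{N\ln(2/\tau)+\ln(J/\delta)}{\alpha^2\rho}\right)=O\!\left(\frac{J^4\rho}{\varepsilon^2}\big(N\ln(2/\tau)+\ln(J/\delta)\big)\right)$$

examples, and $J=O(\ln(1/\varepsilon))$.

**Computational complexity.** A run of Algorithm 2 makes $O(n^3\ln(2n))$ calls to Algorithm 1, each of which calls $\mathcal W$ $\lceil3/\beta\rceil$ times. Both $n=O(Nk)$ and $\ell$ are polynomial in the stated parameters.

In part (b), evaluating a weight, a set or a classifier at a point requires the values of at most $(J+1)^2$ outputs of $\mathsf{Fit}$ at that point. We compute them in the order of their creation. The weights and reference values of training examples are stored, so there is no further recursion. ∎

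## Appendix B. Proofs of Theorem 2 and the corollaries

We first relate Definition 4 to the usual weak learners.

**Lemma 13.** *A $(2\theta,0,2\beta,m_0)$ weak learner is a $(\theta,\tau,\beta,m_0)$ weak learner for $\tau=\min\{\theta/2,1/(2m_0)\}$. A $(\gamma_0,\varepsilon_0,\delta_0,m_0)$ agnostic weak learner with $\theta=(\gamma_0-\varepsilon_0)/2>0$ is a $(\theta,\theta/(2\gamma_0),1-\delta_0,m_0)$ weak learner.*

**Proof.** Let $\operatorname{err}_{\mathcal P}(g)\le\tau$, and let $\mathcal P'$ be $\mathcal P$ conditioned on $g$ being correct. With probability at least $1-m_0\tau\ge1/2$, $g$ is correct on the whole sample. Given this event, the sample has law $(\mathcal P')^{m_0}$. So with probability at least $\beta$ we have $\operatorname{cor}_{\mathcal P'}(h)\ge2\theta$, and then $\operatorname{cor}_{\mathcal P}(h)\ge2\theta-2\tau\ge\theta$.

The second claim follows from $\gamma_0(1-\theta/\gamma_0)-\varepsilon_0=\theta$. ∎

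A realizable learner may misbehave on inputs that are not realizable. We stop it at its time bound and return a constant if it has not produced a circuit.

**Proof of Theorem 2.** The equivalence of (2) and (3) is Schapire's (1990) theorem that polynomial-time weak and strong PAC learnability coincide.

*(3) implies (1).* For some constant $c$, the weak learner for $\mathcal F^{[k]}$ has running time, sample size and inverse advantage at most $(sk)^c$. By Lemma 13 it meets Definition 4 with $\beta=1/4$ and $\tau\ge(sk)^{-c}/2$. The condition in Theorem 5(a) therefore follows from $k\ge C\ln(4(sk)^c)/\varepsilon^2$, which holds for some $k=O(\ln(s/\varepsilon)/\varepsilon^2)$. The resulting learner runs in polynomial time. Its classifier is a deterministic polynomial-time program with stored data, which we convert to a circuit.

*(1) implies (3).* Let $((x_1,\dots,x_k),b)$ be a random bag labeled by $g_{f,t}$, and put $\lambda=k-2t+1$. Then $|\lambda|<k$, and

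$$b\Big(\lambda+\sum_{i}f(x_i)\Big)\ge1.\tag{6}$$

Run the agnostic learner with $\varepsilon=1/(4k)$ on the law of $(x_I,b)$, where $I$ is uniform in $[k]$. With probability $3/4$, the correlation of its output $v$ is at least that of $f$ minus $1/(2k)$. Taking expectations in (6) then gives

$$\lambda\,\mathbb E[b]+\sum_i\mathbb E[b\,v(x_i)]\ge\tfrac12 .$$

So one of the $k+2$ bag classifiers $+1,-1,v(x_1),\dots,v(x_k)$ has correlation at least $1/(4k)$. Validation on $O(k^2\ln(2k))$ bags finds one with correlation at least $1/(8k)$, with probability $3/4$. ∎

**Proof of Corollary 3.** (a) An agnostic learner is a PAC learner. For the converse, by Theorem 2 it suffices to represent $g_{f,t}$ on the concatenation of its $k$ inputs, with size $\operatorname{poly}(s,k)$.

For circuits and formulas, feed $k$ copies of $f$ into a polynomial-size threshold formula (Valiant, 1984). For threshold circuits, add one gate on top. For branching programs and automata, run $f$ on the inputs in turn, remembering the current position and the number of inputs accepted so far.

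(b) By (6), $g_{f,t}$ is a majority vote of $|\lambda|$ constants and $k$ copies of $f$ on disjoint variables. So a PAC learner for majority votes learns the bag classes, and Theorem 2 applies.

Conversely, suppose the labels are the majority vote of an odd number $m$ of members of $\mathcal F$. Then one member has correlation at least $1/m$. An agnostic learner with $\varepsilon=1/(4m)$ is therefore a weak learner, which can be boosted. ∎

**Proof of Corollary 6.** Conjunctions are the case $\Delta=1$. We may assume that the top gate of $f$ is an AND. The other case follows by negating the labels, and validation chooses between the two results. Write $f=\bigwedge_{a\in[m]}K_a$ with $m\le s$. Each $K_a$ is a literal if $\Delta=1$, and otherwise has depth $\Delta-1$ and an OR on top.

We use the familiar depth-three circuit for thresholds that guesses block counts. Split $[k]$ into $k/\kappa$ blocks of size $\kappa$. At least $t_j$ instances of block $j$ are positive exactly when every subset of $\kappa-t_j+1$ of them contains a positive one. By distributivity,

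$$g_{f,t}=\bigvee_{\substack{t_1+\dots+t_{k/\kappa}=t\\0\le t_j\le\kappa}}\ \ \bigwedge_{j}\ \bigwedge_{\substack{A\subseteq\text{block }j\\|A|=\kappa-t_j+1}}\ \bigwedge_{a\in[m]^A}\ \ \bigvee_{i\in A}K_{a_i}(x_i).\tag{7}$$

If $\Delta\ge2$, the innermost ORs merge with the top gates of the $K_a$, so (7) has depth $\Delta+1$.

If $\Delta=1$, the innermost ORs are clauses with at most one literal from each instance of a block. There are at most $k(2s+1)^\kappa$ such clauses in all, and their list does not depend on $f$. We represent a bag by their truth values, which makes (7) a DNF formula.

In both cases, since $k\le(\kappa+1)^{k/\kappa}$, the size and the number of variables are polynomial in

$$s'=(\kappa+1)^{k/\kappa}(2s+1)^\kappa .$$

By Lemma 13, the assumed PAC learner gives a $\operatorname{poly}(s')$-time weak learner for $\mathcal F^{[k]}$ with constant $\theta,\beta$ and $\ln(2/\tau)\le c\ln s'$, for some constant $c$. Choose $\kappa=O(\ln(1/\varepsilon)/\varepsilon^2)$ with $Cc\ln(\kappa+1)/\kappa\le\varepsilon^2/2$, and let $k=\kappa\lceil2Cc\ln(2s+1)/\varepsilon^2\rceil$. Then

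$$C\ln(2/\tau)\le Cc\,\frac k\kappa\ln(\kappa+1)+Cc\,\kappa\ln(2s+1)\le\varepsilon^2k .$$

So Theorem 5(a) applies, and $s'=s^{O(\ln(1/\varepsilon)/\varepsilon^2)}$. ∎

**Proof of Corollary 7.** By Lemma 13, the weak learner has $\tau\ge c/4$ at every size. So Theorem 5(a) needs only $k=O(1/\varepsilon^2)$. It remains to write $g_{f,t}$ as a member of the same class, of size $s^{O(k)}$, after a change of variables that does not depend on $f$.

- For conjunctions, take $\kappa=k$ in (7). The outer OR has one term, leaving a conjunction of clause variables.
- For parities, $g_{f,t}$ is a multilinear polynomial over $\mathbb F_2$ in $f(x_1),\dots,f(x_k)$. It is thus a parity over the at most $(s+1)^k$ monomials that have at most one variable from each instance.
- For decision trees, evaluate the $k$ trees in turn, which gives at most $s^k$ leaves.
- For DNF formulas, expand $\bigvee_{|A|=t}\bigwedge_{i\in A}f(x_i)$ into at most $(2s)^k$ terms. ∎

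## Appendix C. Deferred proofs

**Proof of Lemma 9.** The bound on $n$ is immediate, and $n\ge4k_0\ge64/\alpha^2$. If step 1 does not return, each label occurs at least $n/4=Bk_0$ times, so step 3 is well defined.

*Property (R1).* Let $\operatorname{cor}_S(f)\ge\alpha$. We may assume that the average label $\bar y$ satisfies $|\bar y|\le\alpha/2$. Let $\mu_+$ and $\mu_-$ be the averages of $f(x_i)$ over the indices with labels $+1$ and $-1$, and let $\mu_0=(\mu_++\mu_-)/2$. Then

$$\alpha\le\operatorname{cor}_S(f)=\frac{1+\bar y}2\mu_+-\frac{1-\bar y}2\mu_-=\frac{\mu_+-\mu_-}2+\bar y\mu_0 .$$

Hence $\mu_+-\mu_0=\mu_0-\mu_-\ge\alpha/2$, and in particular $|\mu_0|<1$.

Consider the rule that labels a bag $+1$ when the average of $f$ over its first $k_0$ instances is at least $\mu_0$. On the bags of step 3 it agrees with $g_{f,t}$ for

$$t=\lceil k_0(1+\mu_0)/2\rceil+(k-k_0)\mathbf 1[f(x_1)=1]\in[k].$$

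Given $b_1,\dots,b_B$, the indices of any one bag are a uniform sample without replacement from its label class. By Hoeffding's inequality, $\mathbb P[g_{f,t}(z_j)\ne b_j]\le e^{-k_0\alpha^2/8}\le\tau/8$.

By Markov's inequality, $\operatorname{err}_{\mathcal P}(g_{f,t})\le\tau$ with probability at least $7/8$. In that case all $M$ calls fail with probability at most $(1-\beta)^M\le e^{-3}$. Since $1/8+e^{-3}<1/4$, (R1) follows.

*Property (R2).* Fix the instances and let the labels be uniform. By Chebyshev's inequality, step 1 returns $1$ with probability at most $4/(\alpha^2n)\le1/16$.

Condition on a number of positive labels that passes step 1, and on $b=(b_1,\dots,b_B)$. The law of the labels is invariant under permutations of $[n]$, and step 3 selects indices symmetrically. So the sequence of $Bk_0$ selected indices is uniform among all sequences of distinct indices, whatever $b$ is. Thus $b$ is independent of the bags. From now on we fix the bags and treat $b$ as uniform.

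If $N=(d+1)/\theta^2$ and $C_1$ is large enough, the VC bound gives $\sup_{h\in\mathcal H}\operatorname{cor}_{\mathcal P}(h)<\theta$ with probability at least $7/8$.

Otherwise, for $C_1$ large enough, $B\ge2m_0/\theta$ and $B\ge8\ln(8M)/\theta^2$. Consider one call to $\mathcal W$. Condition on its seed, on the positions in $[B]$ that it samples, and on their labels. This fixes its output $h$. The sampled positions contribute at most $m_0\le\theta B/2$ to $\sum_jb_jh(z_j)$. The other signs remain independent and uniform, so they contribute $\theta B/2$ or more with probability at most $e^{-\theta^2B/8}\le1/(8M)$. A union bound over the $M$ calls gives $1/8$.

In both cases the test returns $1$ with probability at most $1/16+1/8<1/4$. ∎

**Proof of Lemma 10.** We first show that, for every $r\in[-1,1]^n$,

$$\Phi(r)\le\tfrac12\quad\Longrightarrow\quad\sum_if(x_i)r_i\le\alpha n+2\sqrt n.\tag{8}$$

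Suppose the sum is larger, and draw independent labels $\sigma_i$ with means $r_i$. By Chebyshev's inequality, $\sum_if(x_i)\sigma_i\ge\alpha n$ with probability at least $3/4$. Then (R1) gives $\Phi(r)\ge9/16$, which proves (8).

With probability at least $1-1/n$, all the estimates $\hat a_i$ are accurate. Assume so, and consider the potential

$$\Psi=\Phi(r)+\frac{Q_+^2}{8n}.$$

Initially $\Psi\le1/4$, by (R2). Since $\Phi$ is affine in its $i$th coordinate, which is zero before round $i$, that round changes $\Phi$ by exactly $a_ir_i$. Using $(Q+z)_+^2\le Q_+^2+2Q_+z+z^2$ with $z=-q_ir_i$, we see that it changes $\Psi$ by at most

$$(a_i-c_iq_i)r_i+\frac1{8n}\le(\hat a_i-c_iq_i)r_i+\frac1{4n}\le\frac1{4n}.$$

The last step holds because $z(y-\operatorname{sgn}(z))\le0$ for every real $z$ and $y\in\{\pm1\}$. So $\Psi\le1/2$ at the end. By (8) and the definition of $Q$,

$$\sum_if(x_i)r_i\le\alpha n+2\sqrt n,\qquad-\sum_iq_ir_i\le2\sqrt n.\tag{9}$$

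In reference mode, these two sums are the two total scores.

In free mode, $p_i\ne0$ implies $q_i=p_i$. So $(f(x_i)-q_i)p_i\le0$ in every round, and

$$\tfrac12u_iy_i(f(x_i)-q_i)=(f(x_i)-q_i)\big(r_i+\tfrac12u_ip_i\big)\le(f(x_i)-q_i)r_i.$$

By (9), the total score is at most $\alpha n+4\sqrt n$.

A total score never exceeds $n$, so inaccurate estimates add at most $1$ to its expectation. Finally, $n\ge1/\alpha^2$ gives $\alpha n+4\sqrt n+1\le7\alpha n$. ∎

**Proof of Lemma 11.** *Sampling.* Draw $\lceil8(n+\ell)/\rho\rceil$ examples. Keep each with probability $\pi(x,y)=\max\{u(x,y),\rho\}$, and give it weight $u(x,y)/\pi(x,y)$. By a Chernoff bound, fewer than $n+\ell$ are kept with probability at most $e^{-(n+\ell)}\le\delta'$. In that case return $o\equiv0$.

Otherwise, the first $n+\ell$ kept weighted examples $Z_1,\dots,Z_{n+\ell}$ are independent, with a common law $\mathcal P$. Scores are linear in the weight, so every $o$ satisfies $\mathbb E_{\mathcal D}\xi=\mathbb E_{\mathcal D}[\pi]\cdot\mathbb E_{\mathcal P}\xi$. As $\mathbb E_{\mathcal D}\pi\le\rho+\mathbb E_{\mathcal D}u$, it suffices to obtain $\mathbb E_{\mathcal P}\xi\le10\alpha$.

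*Construction.* Let $S$ be a sequence of at least $n-1$ weighted examples. A seed $\omega$ specifies a uniformly random ordered selection of $n-1$ distinct positions of $S$, a uniform slot $i\in[n]$, and the randomness of Algorithm 2. Insert a point $x$ at slot $i$ among the selected examples, and let $A(S,x,\omega)$ be the forecast $o_i$. This forecast does not need the label or the weight of $x$. With independent seeds $\omega_j$, return

$$o(x)=\frac1\ell\sum_{j=n+1}^{n+\ell}A(Z_{<j},x,\omega_j).$$

*A leave-one-out bound.* Fix a score. For a weighted example $z$ with instance $x$, put $\Lambda(S,z)=\mathbb E_\omega\,\xi(A(S,x,\omega);z)$. This does not depend on the order of $S$.

Let $T=(z_1,\dots,z_j)$ with $j\ge n$, and let $T_{-m}$ be $T$ without its $m$th entry. For uniform $m\in[j]$, the $n$-tuple formed in $\Lambda(T_{-m},z_m)$ is a uniform ordered selection from $T$, independent of the slot $i$. So Lemma 10 gives

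$$\frac1j\sum_{m=1}^j\Lambda(T_{-m},z_m)\le7\alpha.\tag{10}$$

*Concentration.* Let $\Lambda_j=\Lambda(Z_{<j},Z_j)$. All averages below are over $n<j\le n+\ell$. We apply Hoeffding's inequality three times, each with failure probability at most $e^{-\ell\alpha^2/2}\le\delta'/6$.

First, let $\mathcal G_j$ be the $\sigma$-field generated by the multiset $\{Z_1,\dots,Z_j\}$ and by $Z_{j+1},\dots,Z_{n+\ell}$. These $\sigma$-fields grow as $j$ decreases, and $\Lambda_j$ is $\mathcal G_{j-1}$-measurable. By exchangeability and (10), $\mathbb E[\Lambda_j\mid\mathcal G_j]\le7\alpha$. So the average of the $\Lambda_j$ is at most $8\alpha$.

Second, using the forward filtration, the average of the $\mathbb E[\Lambda_j\mid Z_{<j}]$ is then at most $9\alpha$.

Third, condition on all the $Z_j$. Since the score is affine in the forecast, $\mathbb E_{\mathcal P}\xi$ is an average of $\ell$ independent functions of the seeds. These take values in $[-1,1]$ and have means $\mathbb E[\Lambda_j\mid Z_{<j}]$. So $\mathbb E_{\mathcal P}\xi\le10\alpha$.

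A mode has at most two scores. Including the sampling step, the total failure probability is at most $2\delta'$. ∎

**Proof of Lemma 12.** Write $w=w_J$. In round $j$, the weight of $(x,y)$ at an active point is multiplied by $(3-y\,o_j(x))/2\in[1,2]$. Weights at inactive points never change again. Hence $w$ vanishes outside $U$, and

$$w(x,h(x))\le\tfrac12,\qquad w(x,-h(x))\le2.\tag{11}$$

At an active point, the product of the two weights is multiplied by $(9-o_j(x)^2)/4\ge2$. A point still active after $J$ rounds would have product at least $2^J\eta^2\ge1$, which is impossible. Therefore

$$w(x,h(x))\ge\tfrac14\ \text{ on }V,\qquad w(x,-h(x))\ge1\ \text{ on }U\setminus V.\tag{12}$$

Let $\mu=\mathbb E_{\mathcal D}w$, so that $\mathbb E_{\mathcal D}u_j\le\mu$ for all $j$. We have $y(w_{j+1}-w_j)=u_j(y-o_j)/2$. Summing the bounds of Lemma 11 over the $J$ rounds, and using $J\alpha=\eta/\rho$, gives

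$$\max\big\{\mathbb E[w\,y\,f],\ -\mathbb E[w\,y\,h]\big\}\le\eta+\frac{10\eta}\rho(\rho+\mu).\tag{13}$$

Since $w\le2$, $\operatorname{err}_{\mathcal D}(f)\le\rho$ and $\eta\le\rho/100$,

$$\mu=\mathbb E[w\,y\,f]+2\,\mathbb E\big[w\mathbf 1[f(x)\ne y]\big]\le\frac\rho{100}+\frac{\rho+\mu}{10}+4\rho.$$

Hence $\mu\le5\rho$. By (12), $w\ge1/4$ on both of the disjoint events in (2). Their total probability is thus at most $4\mu\le20\rho$, which proves (2).

With $\mu\le5\rho$, the right side of (13) is at most $61\eta$. Using (11) and (12),

$$61\eta\ge\tfrac12\mathbb E[w\,y\,(f-h)]=\mathbb E\big[w\mathbf 1[f=y\ne h]\big]-\mathbb E\big[w\mathbf 1[h=y\ne f]\big]\ge\operatorname{gain}(U\setminus V)-\tfrac12\operatorname{loss}(U),$$

which proves (3). ∎
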